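# The Complexity of Finding kth Most Probable Explanations with a Fixed Library of Probability Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kth Partial MAP problem asks for the $k$th most probable explanation of given evidence in a probabilistic network with intermediate nodes. It is known to be $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete. We determine which probability tables are responsible for this complexity. We fix any finite library of non-negative rational tables over a finite domain, and consider all networks whose factors, given the evidence, are constant or proportional to tables from the library. The problem is then in $\mathsf{FP}$, $\mathsf{FP}^{\mathsf{PP}}$-complete or $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete under Turing reductions, according to decidable criteria. Every library on the hard side of the known dichotomy for inference gives the full complexity $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$. On the tractable side, the problem is in $\mathsf{FP}$ if the odds between explanations involve only finitely many primes, and is $\mathsf{FP}^{\mathsf{PP}}$-complete otherwise.

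## 1 Introduction

A probabilistic network represents a joint probability distribution by a directed acyclic graph with a table of conditional probabilities at each node [1]. Large networks are often assembled from a few kinds of table, such as a noisy-OR gate or a sensor model, each of which is used many times. The complexity of reasoning with such a network may depend on which tables are available.

For unrestricted networks, the main problems are well understood. Inference is $\#\mathsf P$-hard [2]. The decision variant of finding a most probable explanation (MPE) is $\mathsf{NP}$-complete [3]. It becomes $\mathsf{NP}^{\mathsf{PP}}$-complete when intermediate nodes have to be summed out, which is known as Partial MAP [4]. Kwisthout, Bodlaender and van der Gaag [5] studied the $k$th most probable explanation, with $k$ given in binary. They showed that Kth MPE is $\mathsf{FP}^{\mathsf{PP}}$-complete and that Kth Partial MAP is $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete. Their reductions use deterministic gates, and probabilities whose precision grows with the instance.

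Kth Partial MAP thus involves two levels of counting: one to evaluate an explanation, and one to rank it. In this paper we ask which tables give rise to each level. In particular, does hard inference always bring the second level with it, and does easy inference make ranking easy?

The closest earlier results concern inference. With a fixed library of tables, inference is a weighted counting constraint satisfaction problem. Extending the dichotomy of Bulatov [6] and of Dyer and Richerby [7], Cai, Chen and Lu [8] proved that it is tractable if the library is *balanced*, and $\#\mathsf P$-hard otherwise. Such hardness proofs combine the answers to many queries, so they do not directly give hardness under a further counting quantifier. Indeed, the two-level majority problem MAJ-MAJ-2SAT is in $\mathsf P$, although counting the solutions of a 2-CNF formula is $\#\mathsf P$-complete [9]. Partial MAP has been studied for particular specification languages [10], and Haase and Kiefer [11] proved that ranking subset sums of arbitrary binary numbers is $\mathsf{PP}$-complete under Turing reductions. We know of no earlier classification of Kth Partial MAP by its tables.

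We give such a classification for all finite libraries of non-negative rational tables over a finite domain. Uniform priors, evidence and arbitrary graphs are always allowed. Call a library *smooth* if only finitely many primes occur in the odds between explanations, over all its networks. Smooth libraries turn out to be balanced, and we obtain the following results.

| Library | Inference [8] | Kth MPE | Kth Partial MAP |
|---|---|---|---|
| smooth | $\mathsf{FP}$ | $\mathsf{FP}$ | $\mathsf{FP}$ |
| balanced, not smooth | $\mathsf{FP}$ | $\mathsf{FP}$ | $\mathsf{FP}^{\mathsf{PP}}$-complete |
| not balanced | $\#\mathsf P$-hard | $\mathsf{FP}^{\mathsf{PP}}$-complete | $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete |

Completeness in this table is under Turing reductions. For the bounded variant of Kth Partial MAP used in [5], it holds under reductions that make a single query. All three rows occur, and it is decidable to which row a library belongs.

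The answer to our first question is therefore yes. The full complexity is reached, for example, by fair coins together with findings that have probability $2/3$ if two coins agree and $1/3$ otherwise. The answer to the second question is no, already for a single $3\times3$ table.

Our proofs use several known ideas: interpolation and the packing of many counts into one number [12], products and powers of a fixed matrix [13,14], and guessing the result of a count in order to verify it exactly [15]. We combine them with Baker's theorem on linear forms in logarithms [16], so that one network can perform a count, guess its result and check the guess.

The paper is organised as follows. Section 2 gives the definitions and the results that we cite. Section 3 classifies Kth MPE. Section 4 classifies Kth Partial MAP and proves decidability. We conclude in Section 5.

## 2 Definitions

We introduce networks over a library in Section 2.1 and the problems in Section 2.2. Section 2.3 lists the complete problems from which we reduce, and Section 2.4 defines the two criteria of the classification.

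### 2.1 Probabilistic Networks over a Library

A probabilistic network on nodes $\mathbf V$ defines the distribution $\Pr(\mathbf V)=\prod_i\Pr(V_i\mid\pi(V_i))$, where $\pi(V_i)$ is the set of parents of $V_i$. The nodes are partitioned into evidence nodes $\mathbf E$ with observed values $\mathbf e$, explanation nodes $\mathbf M$ and intermediate nodes $\mathbf I$. An *explanation* is a joint value assignment $\mathbf m$ to $\mathbf M$.

Let $D$ be a finite ordered set with at least two elements. A *library* $\mathcal L$ is a finite set of functions $f:D^r\to\mathbb Q_{\ge0}$, of any arities $r$, called *tables*. An *application* of a function is obtained by filling its arguments with variables, possibly repeated, and constants from $D$.

A network with evidence is *over* $\mathcal L$ if all unobserved nodes have domain $D$ and, after substituting $\mathbf e$, every factor $\Pr(V_i\mid\pi(V_i))$ is a positive constant or a positive multiple of an application of a table. Scaling a table does not affect this definition, so we take all tables to be integer-valued. The library is fixed, and all constants may depend on it.

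A function is *definable* if it has the form
$$F(\mathbf x)=\sum_{\mathbf y}\prod_i f_i(\mathbf x,\mathbf y),$$
where all variables range over $D$ and the $f_i$ are applications of tables. The size of the definition is its number of variables and applications. The values of $F$ are integers whose length is linear in this size. Definable functions are closed under products, summation over variables, substitution of constants, identification of variables and addition of unused variables.

For a network over $\mathcal L$ we have $\Pr(\mathbf m,\mathbf e)=\kappa F(\mathbf m)$, where $F$ is definable and $\kappa>0$ is an easily computed rational. Conversely, every definable $F$ arises in this way. We take a uniformly distributed root for each variable. For each application of a table $f$ we add a binary leaf, observed to be *true*, whose conditional probability of being *true* is $f/(1+\max f)$. The summed variables are the intermediate nodes. We may therefore describe networks by definable functions, and all our hardness results hold for networks with two layers.

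### 2.2 The kth Most Probable Explanation Problems

As in [5], explanations are ordered by descending $\Pr(\mathbf m,\mathbf e)$, with ties broken in descending lexicographic order.

BOUNDED KTH PARTIAL MAP$(\mathcal L)$
**Instance:** A network over $\mathcal L$ with $\mathbf E,\mathbf M,\mathbf I$ and $\mathbf e$; a positive integer $k$ in binary; and rationals $0\le p\le p'\le1$.
**Output:** The $k$th explanation $\mathbf m$ among those with $\Pr(\mathbf m,\mathbf e)\in[p,p']$, together with this probability; the output is $\bot$ if there are fewer than $k$ such explanations.

Kth Partial MAP$(\mathcal L)$ is the special case $[p,p']=[0,1]$, and Kth MPE$(\mathcal L)$ has $\mathbf I=\emptyset$ in addition. Bounded Partial MAP$(\mathcal L)$ is the bounded problem with $k=1$.

The bounded problem is Turing reducible to Kth Partial MAP$(\mathcal L)$, because binary search on $k$ finds the number of explanations with probability above $p'$. In our reductions we state the bounds as an interval for $F$. This interval is to be multiplied by $\kappa$ and intersected with $[0,1]$; if the result is empty, the answer is $\bot$.

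### 2.3 Complexity Classes and Complete Problems

All reductions take polynomial time. A *one-Turing* reduction makes at most one oracle query. We use the following problems.

KTH SAT
**Instance:** A Boolean formula $\phi(X_1,\dots,X_n)$ and a positive integer $k$.
**Output:** The lexicographically $k$th largest satisfying assignment, or $\bot$.

KTHNUMSAT
**Instance:** A Boolean formula $\phi(X_1,\dots,X_n)$, an index $m\le n$, and positive integers $k,l$.
**Output:** The lexicographically $k$th largest assignment $x$ to $X_1,\dots,X_m$ whose number $\#\phi(x)$ of satisfying extensions equals $l$, or $\bot$.

Under one-Turing reductions, Kth Sat is $\mathsf{FP}^{\mathsf{PP}}$-complete [17] and KthNumSat is $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete [5,18]. Their special cases with $k=1$ are complete for $\mathsf{FP}^{\mathsf{NP}}$ [19] and $\mathsf{FP}^{\mathsf{NP}^{\mathsf{PP}}}$ [5,18], respectively.

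We encode circuits in a standard way. Let $C$ be a circuit of NOT gates and binary AND and OR gates, whose output is a gate. Each input $X$ has two *points* $X^0$ and $X^1$. Each gate has a point for every row of its truth table, except that we omit the rows in which the output gate has value 0. The points of one input or gate form a *group*. We write $N$ for the number of points and $h$ for the number of groups.

The family $\mathcal S$ contains all groups. It also contains one set for each wire and bit $\beta$. This set consists of the points at the source of the wire that have value $\beta$, and the points at its target in which the wire carries $1-\beta$. Every member of $\mathcal S$ has between one and eight points. Let $H$ be the graph that joins two points if they share a member of $\mathcal S$.

A *solution* is a set of points that meets every member of $\mathcal S$ exactly once. Suppose that one point is chosen from each group. If the choices agree on a wire, both sets of that wire are met once. Otherwise one of them is met twice. Hence the solutions correspond bijectively to the inputs accepted by $C$, and they are exactly the independent sets of size $h$ in $H$.

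### 2.4 Balanced and Smooth Libraries

A non-negative matrix is *block-rank-1* if any two of its rows are linearly dependent or have disjoint supports. A library is *balanced* if every definable $F(\mathbf u,\mathbf v)$ is block-rank-1 as a matrix with rows $\mathbf u$ and columns $\mathbf v$.

**Fact 1** (Cai, Chen and Lu [8]). *If $\mathcal L$ is balanced, definable functions can be evaluated in time polynomial in the size of their definition. Otherwise their evaluation is $\#\mathsf P$-hard. It is decidable whether a library is balanced.*

Constants are not allowed as arguments in [8], but this makes no difference. A constant $c$ can be simulated by a summed variable to which the indicator function of $c$ is applied. In a matrix defined with indicators, regard every summed variable that carries an indicator as a further row variable. The matrix is then obtained from one defined without indicators by deleting rows and by setting rows and columns to zero. These operations preserve the block-rank-1 property, so adding the indicators to a library does not affect balance.

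For a set $\Pi$ of primes, a *$\Pi$-number* is a product of integer powers of primes from $\Pi$. A library is *smooth* if there is a finite $\Pi$ such that, for every definable $F$, the ratio of any two non-zero values of $F$ is a $\Pi$-number.

**Fact 2** (a special case of Baker's theorem [16]). *For every finite $\Pi$ there is an integer $C_\Pi$ with the following property. If $\rho\ne1$ is a $\Pi$-number whose exponents have absolute value at most $L$, where $L\ge2$, then $|\log\rho|\ge L^{-C_\Pi}$.*

We will use the following consequence.

$(*)$ Suppose that $\rho_j$ is a quotient of positive integers of $O(j)$ bits, and that $|\log\rho_j|=\Theta(\lambda^j)$ with $0<\lambda<1$. Then there is no finite $\Pi$ for which all $\rho_j$ are $\Pi$-numbers.

The library consisting of the indicator of $x\oplus y\oplus z=0$ is smooth. Its definable functions count solutions of linear systems, so each has at most one non-zero value. For the other two cases, our running examples are
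$$f_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad f_2=\begin{pmatrix}1&0&0\\0&1&2\\0&1&2\end{pmatrix},$$
on the domains $\{0,1\}$ and $\{0,1,2\}$. The library $\{f_1\}$ is clearly not balanced.

The library $\{f_2\}$ is balanced. Consider a product of applications without constants whose variables are connected. It equals 1 on the all-zero assignment, is a product of unary functions on the assignments without zeros, and vanishes elsewhere. Any matrix obtained from it by summing out variables is therefore block-rank-1. A disconnected definition gives a Kronecker product of such matrices, which is again block-rank-1.

## 3 Complexity of Kth MPE

Without intermediate nodes, the explanations have only polynomially many different probabilities. We first show that, for balanced libraries, this suffices for efficient ranking.

**Lemma 1.** *Let $\mathcal L$ be balanced. Suppose that we are given an instance of Bounded Kth Partial MAP$(\mathcal L)$ with function $F$, and a list $\mathcal V$ of distinct positive rationals that contains all non-zero values of $F$. Then the instance can be solved in time polynomial in its size and that of $\mathcal V$.*

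*Proof.* Fix a partial assignment to $\mathbf M$, and let $n_v$ be the number of its extensions $\mathbf m$ with $F(\mathbf m)=v$. Summing over these extensions gives
$$\sum_{v\in\mathcal V}n_vv^j=\sum_{\mathbf m}F(\mathbf m)^j\qquad(j=1,\dots,|\mathcal V|).$$
The right-hand sides are definable, using $j$ copies of the intermediate variables, so Fact 1 evaluates them. Solving this Vandermonde system gives all $n_v$, and $n_0$ follows by subtraction.

For the empty partial assignment, these counts determine the value of the required explanation and its position among the explanations of that value. We then find the explanation by fixing its variables one at a time. □

**Theorem 1.** *Kth MPE$(\mathcal L)$ is in $\mathsf{FP}$ if $\mathcal L$ is balanced. Otherwise it is $\mathsf{FP}^{\mathsf{PP}}$-complete under Turing reductions.*

*Proof.* If the tables have $c$ distinct entries, a product of $n$ applications takes its values in an explicit list of at most $(n+1)^c$ numbers. For balanced libraries, Lemma 1 applies.

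For the other libraries, membership of $\mathsf{FP}^{\mathsf{PP}}$ is shown in [5]. To prove hardness, we evaluate a definable function at a given argument. We make its summed variables the explanation nodes. Binary search on $k$ gives the number of explanations of each value in the list, and hence the sum. The claim follows from Fact 1, since $\mathsf{FP}^{\#\mathsf P}=\mathsf{FP}^{\mathsf{PP}}$. □

## 4 Complexity of Kth Partial MAP

A library need not contain logical gates. In Section 4.1 we show how to impose constraints without them. Sections 4.2 to 4.4 treat the three kinds of library, and Section 4.5 shows how to tell them apart.

### 4.1 Filters

Let $G$ be a fixed definable function. A *test* for $G$ is an equation $P(\sigma)=\tau$ on an assignment $\sigma$. Here $P$ is a product of applications of $G$, and the rational $\tau$, given in binary, is a product of integer powers of non-zero values of $G$.

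**Lemma 2.** *Fix definable functions $G_1,\dots,G_c$. Given a test $P_i(\sigma)=\tau_i$ for each $G_i$, and $B\ge1$ in unary, we can construct in polynomial time a product $Q$ of powers of the $P_i$ and a rational $q>0$ with the following properties.*

1. *For any set of at most $2^B$ assignments, the number that pass all tests can be computed in polynomial time from the sum of their $Q$-values alone.*
2. *Let $Y$ be a function with values in $\{0,1,\dots,2^B\}$, and let $I\subseteq[1,2^B]$. Then $Q(\sigma)Y(\sigma)\in qI$ if and only if $\sigma$ passes all tests and $Y(\sigma)\in I$.*

We call $Q$ the *filter* of the tests.

*Proof.* Let $\Pi$ consist of the primes that divide a non-zero value of some $G_i$. All $\tau_i$ and all non-zero values of the $P_i$ are $\Pi$-numbers, with exponents bounded in absolute value by some polynomially large $L\ge1$. Put
$$P=\prod_iP_i^{(2L+1)^{i-1}},\qquad\tau=\prod_i\tau_i^{(2L+1)^{i-1}}.$$
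Representations in base $2L+1$ with digits in $[-L,L]$ are unique. Comparing the exponents of each prime, we see that $P(\sigma)=\tau$ exactly when $\sigma$ passes all tests.

Let $L'=(2L+1)^c$ and $s=B(2L')^{C_\Pi}$, and put $Q=P^s$ and $q=\tau^s$. Let $\mathcal V$ be the set of $s$th powers of the $\Pi$-numbers with exponents in $[-L',L']$. This set can be listed in polynomial time, and it contains $q$ and all non-zero values of $Q$. By Fact 2, any two of its elements differ by a factor greater than $2^B$.

For the first property, write the sum as $\sum_{v\in\mathcal V}n_vv$ with $\sum_v n_v\le2^B$. The terms for values below $v$ add up to less than $v$. We can therefore read off the $n_v$ in descending order of $v$, by division with remainder. The required number is $n_q$.

For the second property, $Q(\sigma)Y(\sigma)\in qI$ implies $Y(\sigma)\ge1$ and $2^{-B}\le Q(\sigma)/q\le2^B$. Hence $Q(\sigma)=q$ and $Y(\sigma)\in I$. The converse is immediate. □

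We also use two elementary properties of a convex polytope. Its vertices and edges form a connected graph. A convex combination of its points with positive coefficients lies on an edge only if all these points do. A segment counts as its own edge.

### 4.2 Libraries That Are Not Balanced

Throughout this section, $\mathcal L$ is not balanced. We first extract from it two truth values and a supply of weights close to 1.

**Lemma 3.** *There are a definable symmetric matrix $A$ indexed by some $D^r$, a set $U\subseteq D^r$, and elements $a,b\in U$ with the following properties.*

1. *$A$ is positive on $U\times U$, and is zero between $U$ and its complement.*
2. *For $u\in U$, let $\Phi(u)$ be the vector with coordinates $\log A(c,u)$ for $c\in U$, followed by $\log A(u,u)$. Then $\Phi(a)$ and $\Phi(b)$ are the ends of an edge of the convex hull of $\Phi(U)$, and no other point of $\Phi(U)$ lies on this edge.*
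3. *For $j\ge1$, the numbers*
$$\rho_j=\frac{A^j(a,a)\,A^j(b,b)}{A^j(a,b)^2},$$
*formed from the matrix powers of $A$, exceed 1. They satisfy $\rho_j-1=\Theta(\lambda^j)$ for some $0<\lambda<1$.*

*In particular, $\mathcal L$ is not smooth.*

*Proof.* Some definable matrix $M$ has two linearly independent rows with overlapping supports. Let $U$ be their connected component in the graph of positive entries of $MM^{\mathsf T}$, and put $A=(MM^{\mathsf T})^{|U|}$. The diagonal of $MM^{\mathsf T}$ is positive on $U$, so the first property holds. The restriction of $A$ to $U$ is positive semidefinite and has rank at least 2. We work with this restriction.

Suppose that all vertices of the convex hull came from proportional rows of $A$. Taking convex combinations of their logarithms, we would find that all rows are proportional, contrary to the rank. Hence some edge has ends $\Phi(a),\Phi(b)$ whose rows are not proportional. Since $A$ is positive semidefinite, $A(a,a)A(b,b)>A(a,b)^2$, that is, $\rho_1>1$.

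Suppose that $\Phi(u)=(1-t)\Phi(a)+t\Phi(b)$, and write $\ell(u,v)=\log A(u,v)$. The coordinates $c=u,a,b$ and the symmetry of $A$ give
$$\ell(u,u)=(1-t)^2\ell(a,a)+2t(1-t)\ell(a,b)+t^2\ell(b,b).$$
The last coordinate gives $\ell(u,u)=(1-t)\ell(a,a)+t\ell(b,b)$. Subtracting, we obtain $t(1-t)\log\rho_1=0$. This proves the second property.

Let $\lambda_1>\lambda_2\ge\dots\ge0$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$. The first inequality is strict by the Perron–Frobenius theorem, which also gives $A^j(a,b)=\Theta(\lambda_1^j)$. By the Cauchy–Binet formula,
$$A^j(a,a)A^j(b,b)-A^j(a,b)^2=\sum_{s<t}(\lambda_s\lambda_t)^j\big(v_s(a)v_t(b)-v_t(a)v_s(b)\big)^2 .$$
This sum is positive for $j=1$. It is therefore positive for all $j$, and of order $\Theta(\Lambda^j)$ for some $0<\Lambda\le\lambda_1\lambda_2$. The third property follows with $\lambda=\Lambda/\lambda_1^2$.

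Finally, $A^j$ has a definition of size $O(j)$, and $\rho_j$ is a product of two ratios of its values. By $(*)$, the library is not smooth. □

For the example $f_1$, we may take $A=f_1$, $a=0$ and $b=1$. Then $\rho_j=\big((3^j+1)/(3^j-1)\big)^2$.

We now construct a network from an instance $(\phi,m,k,l)$ of KthNumSat. Its counting part attaches to every $x$ an integer $Z(x)$ from which $\#\phi(x)$ can be decoded. Its explanations guess this integer, and its checking part multiplies $Z(x)$ by a weight almost inversely proportional to the guess. The correct guesses then fall into one short interval.

**Simulating a circuit.** A *register* is an $r$-tuple of variables. It is *off* if its value $u$ lies in $U$ and has $\Phi(u)=\Phi(a)$, and it is *on* if $u\in U$ and $\Phi(u)=\Phi(b)$. Let $n_0$ and $n_1$ be the numbers of values of these two kinds. Values of the same kind have identical rows in $A$, and hence in every $A^j$.

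Given a circuit $C$, encoded as in Section 2.3, we take a register $\sigma_v$ for each point $v$. We impose the following $|U|+2$ tests:
$$\prod_vA(c,\sigma_v)=A(c,a)^{N-h}A(c,b)^h\qquad(c\in U),$$
$$\prod_vA(\sigma_v,\sigma_v)=A(a,a)^{N-h}A(b,b)^h,$$
$$\prod_{vw\in H}A(\sigma_v,\sigma_w)\prod_vA(a,\sigma_v)^{N-\deg v}=A(a,a)^{N'-Nh}A(a,b)^{Nh}.$$
Here $N'$ is the number of factors on the left of the last test, counted with multiplicity.

The tests in the first two lines say that all $\sigma_v$ lie in $U$ and that $\sum_v\Phi(\sigma_v)=(N-h)\Phi(a)+h\Phi(b)$. By Lemma 3, this holds exactly when $h$ registers are on and all others are off.

Assume that this is the case, and that $d$ edges of $H$ have both ends on. Every register occurs in $N$ factors of the last test. Thus $d$ factors equal $A(b,b)$, another $Nh-2d$ equal $A(a,b)$, and the rest equal $A(a,a)$. The left-hand side is therefore $\rho_1^d$ times the right-hand side, and the test holds exactly when $d=0$.

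The assignments that pass all tests thus represent the inputs accepted by $C$. Each accepted input is represented by $\mu_C=n_0^{N-h}n_1^h$ assignments.

**The counting part.** We apply this simulation to $\phi$. Let $Q_\phi$ be the filter, with $2^B$ at least the number of assignments to all registers. Let $Z$ be the sum of $Q_\phi$ over all registers except those of the points $X_i^0,X_i^1$ with $i\le m$.

Suppose that these remaining registers represent an assignment $x$. Then the value of $Z$ depends only on $x$, because $Q_\phi$ is a product of applications of $A$. We denote this value by $Z(x)$. It is an integer with $1\le Z(x)<2^K$, for an easily computed $K$ of polynomial magnitude.

Exactly $\#\phi(x)\cdot\mu_\phi/(n_0n_1)^m$ of the summed assignments pass the tests. Lemma 2 therefore gives a polynomial-time procedure $\mathrm{dec}$ with
$$\mathrm{dec}(Z(x))=\#\phi(x)\quad\text{for all }x.$$
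Its output on other integers will not matter.

**The checking part.** Let $\langle x\rangle$ be the number with binary representation $x$. For an integer $1\le z<2^K$, put
$$\theta=\frac{2^K+(\langle x\rangle+1)2^{-m-1}}{z},$$
so that $1<\theta<2^{K+1}$. Choose $J=O(K+m)$ with $\rho_J-1\le2^{-K-m-2}$.

We approximate $\theta$ greedily. We start with $W=1$. In stage $j=1,\dots,J$, we multiply $W$ by $\rho_j$ as often as is possible with $W\le\theta$. After stage $j$ we have $\theta/W<\rho_j$. The first stage takes $O(K)$ multiplications, and by Lemma 3 every later stage takes $O(1)$. Let $L=O(K)$ bound these numbers.

We record the multiplications in unary, in a bit array $w(x,z)=(w_{ji})$ with $j\le J$ and $i\le L$. The final product is $W(w)=\prod_{j,i}\rho_j^{w_{ji}}$. Since $z\theta(\rho_J-1)<2^{-m-1}$, the array $w=w(x,z)$ satisfies
$$2^K+\langle x\rangle2^{-m-1}<zW(w)\le2^K+(\langle x\rangle+1)2^{-m-1}.\tag{1}$$

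Let $C^*$ be a circuit with inputs $x$, $z$ and $w$, where $z$ has $K$ bits, that accepts if and only if
$$z\ge1,\qquad\mathrm{dec}(z)=l,\qquad w=w(x,z).$$
Such a circuit can be constructed in polynomial time. The variables of its registers will be the explanation nodes. We use its registers for $x$ as the arguments of $Z$, and define
$$Y=Z\cdot\prod_{j,i}A^j\big(b,\sigma_{w_{ji}^1}\big)\,A^j\big(a,\sigma_{w_{ji}^0}\big).$$
The factor for $(j,i)$ equals $A^j(b,b)A^j(a,a)$ if $w_{ji}=1$, and $A^j(a,b)^2$ if $w_{ji}=0$. On an assignment that represents $(x,z,w)$ we therefore have
$$Y=Y_0\,Z(x)\,W(w),\qquad\text{where }Y_0=\prod_{j,i}A^j(a,b)^2.$$

Put $I=[2^KY_0,(2^K+\frac12)Y_0]$. Let $Q$ and $q$ be given by Lemma 2 for the tests of $C^*$, with $2^B$ larger than the upper end of $I$ and all values of $Y$. The network is given by $F=QY$, and its bounds are given by the interval $qI$.

**Theorem 2.** *If $\mathcal L$ is not balanced, then Bounded Kth Partial MAP$(\mathcal L)$ is $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete under one-Turing reductions. Kth Partial MAP$(\mathcal L)$ is complete for the same class under Turing reductions.*

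*Proof.* Membership is shown in [5]. To prove hardness, we use the network above, which is constructed in polynomial time.

By Lemma 2, an explanation has its value in $qI$ if and only if it represents a triple $(x,z,w)$ accepted by $C^*$ and
$$Z(x)W(w)\in[2^K,2^K+\tfrac12].$$
By (1), the number $zW(w)$ lies in this interval, and $W(w)>2^K/z>1$. If $z\ne Z(x)$, then $Z(x)W(w)$ differs from $zW(w)$ by more than 1, so it lies outside the interval. The condition is therefore equivalent to $z=Z(x)$.

The explanations within the bounds thus represent exactly the assignments $x$ with $\#\phi(x)=l$. Each such $x$ is represented $\mu_{C^*}$ times. By (1), the probabilities increase strictly with $\langle x\rangle$. A single query with rank $(k-1)\mu_{C^*}+1$ now solves the instance of KthNumSat, including the case of output $\bot$. The statement for the problem without bounds follows from Section 2.2. □

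The same construction settles the bounded problem with $k=1$.

**Proposition 1.** *If $\mathcal L$ is not balanced, then Bounded Partial MAP$(\mathcal L)$ is $\mathsf{FP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete under one-Turing reductions.*

*Proof.* Whether some explanation with a given prefix has its value in a given interval can be decided in $\mathsf{NP}^{\mathsf{PP}}$. Binary search on the value, followed by prefix search, proves membership. For hardness, note that the reduction above maps $k=1$ to rank 1. □

### 4.3 Balanced Libraries That Are Not Smooth

Smoothness is a property of infinitely many networks. We show that its failure always has a finite witness, and that this witness yields weights of arbitrary precision.

Let $F(\mathbf u,w)$ be definable, with $w$ a single variable. The power sums
$$S_j(u)=\sum_wF(u,w)^j$$
have definitions of size $O(j)$. Suppose that the row $F(u,\cdot)$ is non-zero, with maximum $m_u$ attained $\nu_u$ times. For $0<\lambda<1$, let $c_\lambda(u)$ be the number of entries equal to $\lambda m_u$, divided by $\nu_u$. Then
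$$S_j(u)=\nu_u\,m_u^j\Big(1+\sum_\lambda c_\lambda(u)\lambda^j\Big).$$
We call two non-zero rows $a,b$ *similar* if $c_\lambda(a)=c_\lambda(b)$ for all $\lambda$.

For any two non-zero rows, put $\omega_j=S_j(b)/S_j(a)$. There are constants $\alpha,\beta$ with
$$\log\omega_j=\alpha+\beta j+\delta_j,\qquad\delta_j\to0.\tag{2}$$
If the rows are similar, all $\delta_j$ vanish. Otherwise, let $\lambda$ be largest with $c_\lambda(a)\ne c_\lambda(b)$, and let $\xi$ be the non-zero rational $c_\lambda(b)-c_\lambda(a)$. Then
$$\delta_j\sim\xi\lambda^j,\qquad\Delta_j:=\log\frac{\omega_j\omega_{j+2}}{\omega_{j+1}^2}=\delta_j-2\delta_{j+1}+\delta_{j+2}\sim\xi(1-\lambda)^2\lambda^j.\tag{3}$$

**Lemma 4.** *A library is smooth if and only if, for every definable $F(\mathbf u,w)$ with $w$ a single variable, all non-zero rows are similar. In that case, $\Pi$ can be taken to consist of the primes that are at most $|D|$ or divide a non-zero table entry.*

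*Proof.* If two rows are not similar, then by (3) we can apply $(*)$ to the numbers $\omega_j\omega_{j+2}/\omega_{j+1}^2$. Hence the library is not smooth.

Conversely, assume that non-zero rows are always similar, and let $\Pi$ be as stated. We use induction on the number of summed variables. If there are none, all non-zero values are $\Pi$-numbers. Otherwise the function has the form $\sum_wF(u,w)$, where $F$ has fewer summed variables. By similarity, the ratio of two of its non-zero values is $(\nu_b/\nu_a)(m_b/m_a)$. The first factor is a $\Pi$-number because $\nu_a,\nu_b\le|D|$. The second is one by induction. □

For the example $f_2$, the first two rows are not similar: we have $S_j(0)=1$ and $S_j(1)=1+2^j$, so $\delta_j=\log(1+2^{-j})$. The library $\{f_2\}$ is thus balanced but not smooth.

Now let $\mathcal L$ be a library that is not smooth. We construct a network from an instance $(\phi,k)$ of Kth Sat. We express $\phi$ by linear equations, and check each equation at its own scale $\delta_j$.

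**The register values.** Fix a definable $F(\mathbf u,w)$ with two dissimilar rows, and let $U$ index its non-zero rows. A register is now a tuple of variables of the same length as $\mathbf u$. For $u\in U$, put $\Phi(u)=(\log S_j(u))_{j\ge1}$. These sequences span a space of finite dimension. We fix $j_0$ such that the first $j_0$ coordinates determine an element of this space.

By (2) and (3), two rows are similar exactly when their sequences differ by an arithmetic progression. If all vertices of the convex hull of $\Phi(U)$ came from similar rows, all rows would be similar. Hence some edge has ends $\Phi(a),\Phi(b)$ with $a$ and $b$ dissimilar. We use (2) and (3) for this pair. After exchanging $a$ and $b$ if necessary, we have $\xi>0$.

For $u$ on this edge, define $t(u)\in[0,1]$ by
$$\Phi(u)-\Phi(a)=t(u)\big(\Phi(b)-\Phi(a)\big).$$
The remainder in (2) for the pair $a,u$ is $t(u)\delta_j$. If $t(u)>0$, its leading coefficient $t(u)\xi$ is rational by (3). So $t(u)$ is always rational.

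Let $T$ be the set of values $t(u)$, and let $n_t$ be the number of $u$ with $t(u)=t$. Let $1-\gamma$ be the largest element of $T$ below 1, and write $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$.

**The equations.** For each point $v$ of $\phi$ we take two registers $p_v$ and $p'_v$. Their variables are the explanation nodes. For registers with values on the edge, consider the equations
$$\sum_{v\in S}t(p_v)=1\quad(S\in\mathcal S),\qquad\gamma_1t(p_v)+\gamma_2t(p'_v)=\gamma_2\quad(\text{all }v).$$
If $0<t(p_v)<1$, the equation for $v$ requires $1-\gamma<t(p'_v)<1$, which is impossible. So the equations force $t(p_v)\in\{0,1\}$, and they describe exactly the satisfying assignments of $\phi$. Each satisfying assignment is represented
$$\mu=(n_1n_{1-\gamma})^h(n_0n_1)^{N-h}$$
times.

We list all registers as $\sigma_1,\sigma_2,\dots$, and write the equations as $\sum_ic_{ei}t(\sigma_i)=d_e$ for $e=1,\dots,R$. The coefficients are non-negative integers, and $d_e\le\sum_ic_{ei}$. The *errors* $\varepsilon_e=\sum_ic_{ei}t(\sigma_i)-d_e$ lie in a finite set that is independent of $\phi$.

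**The weights.** Let $g$ be a sufficiently large constant integer, and put $j_i=g(R+i)$. We define
$$Y=\prod_{e=1}^R\prod_iS_{ge}(\sigma_i)^{c_{ei}}\cdot\prod_{i=1}^nS_{j_i}\big(p_{X_i^1}\big)\,S_{j_i+2}\big(p_{X_i^1}\big)\,S_{j_i+1}\big(p_{X_i^0}\big)^2.$$
The first product will check the equations, and the second will order their solutions.

Let $\mathcal F$ be the multiset of pairs $(j,i)$ that lists the factors $S_j(\sigma_i)$ of $Y$. Let $Y_0$ be the value of $Y$ when all registers equal $a$. If all registers are on the edge, (2) gives
$$\log\frac{Y}{Y_0}=\alpha T_0+\beta T_1+\sum_{(j,i)\in\mathcal F}t(\sigma_i)\delta_j,\qquad\text{where }T_s=\sum_{(j,i)\in\mathcal F}j^s\,t(\sigma_i).$$
If moreover all equations hold, then $T_0$ and $T_1$ take the values
$$T_0^*=\sum_ed_e+2n,\qquad T_1^*=\sum_ege\,d_e+2\sum_{i=1}^n(j_i+1).$$

We enforce these two values by tests. Put $M_s=\sum_{(j,i)\in\mathcal F}j^s$. For $s\in\{0,1\}$ and $1\le j'\le j_0$, we require
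$$\prod_{(j,i)\in\mathcal F}S_{j'}(\sigma_i)^{j^s}=S_{j'}(a)^{M_s-T_s^*}\,S_{j'}(b)^{T_s^*}.$$
These $2j_0$ tests say that all registers lie in $U$ and that
$$\sum_{(j,i)\in\mathcal F}j^s\,\Phi(\sigma_i)=(M_s-T_s^*)\Phi(a)+T_s^*\Phi(b)\qquad(s=0,1).$$
Every register occurs in $\mathcal F$, and $0\le T_0^*\le M_0$. The tests therefore hold exactly when all registers are on the edge, $T_0=T_0^*$ and $T_1=T_1^*$.

For $x\in\{0,1\}^n$, we define the positive integer
$$y(x)=Y_0\prod_e\omega_{ge}^{d_e}\prod_{i=1}^n(\omega_{j_i}\omega_{j_i+2})^{x_i}\,\omega_{j_i+1}^{2(1-x_i)}.$$
This is the value of $Y$ on any solution of the equations that represents $x$. Put $I=[y(0\dots0),y(1\dots1)]$. Let $Q$ and $q$ be given by Lemma 2 for our tests, with $2^B$ larger than all values of $y$ and $Y$. The network is given by $QY$, and its bounds are given by $qI$.

**Theorem 3.** *If $\mathcal L$ is balanced but not smooth, then Bounded Kth Partial MAP$(\mathcal L)$ is $\mathsf{FP}^{\mathsf{PP}}$-complete under one-Turing reductions. Kth Partial MAP$(\mathcal L)$ is complete for the same class under Turing reductions.*

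*Proof.* To prove membership, note that by Fact 1 the value of an explanation is computable in polynomial time. Counting the explanations with a given prefix and a value in a given interval is therefore in $\#\mathsf P$. Binary search on the value, followed by prefix search, finds the required explanation.

To prove hardness, we use the network above, which is constructed in polynomial time. For an assignment that passes the tests, we have
$$\log Y=\Lambda+\sum_{e=1}^R\varepsilon_e\delta_{ge}+\sum_{i=1}^n\Big(t(p_{X_i^1})(\delta_{j_i}+\delta_{j_i+2})+2t(p_{X_i^0})\delta_{j_i+1}\Big),$$
where $\Lambda=\log Y_0+\alpha T_0^*+\beta T_1^*+\sum_ed_e\delta_{ge}$ does not depend on the assignment. The same formula gives $\log y(x)$ if we set all errors to zero and replace the two values of $t$ by $x_i$ and $1-x_i$.

The errors lie in a fixed finite set. By (3) and summation of geometric series, there are constants $c_1,c_2>0$, independent of $\phi$ and $g$, such that the following hold for all sufficiently large $g$.

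- For every $x$, we have $|\log y(x)-\Lambda|\le c_2\lambda^{g(R+1)}$.
- If $e$ is the first index with $\varepsilon_e\ne0$, then $|\log Y-\Lambda|\ge c_1\lambda^{ge}-c_2\lambda^{g(e+1)}$.

We choose $g$ so large that $c_1>2c_2\lambda^g$. The second bound then exceeds the first, so an assignment that passes the tests but violates an equation has $Y\notin I$.

Changing $x_i$ from 0 to 1 adds $\Delta_{j_i}$ to $\log y(x)$. By (3), we can also take $g$ so large that all $\Delta_{j_i}$ are positive and $\Delta_{j_i}>\sum_{i'>i}\Delta_{j_{i'}}$. Then $y$ is strictly increasing in lexicographic order, and all its values lie in $I$.

By Lemma 2, the explanations within the bounds are exactly the solutions of the equations. They come in runs of $\mu$, one run for each satisfying assignment of $\phi$, in descending lexicographic order. A single query with rank $(k-1)\mu+1$ solves the instance of Kth Sat. The statement for the problem without bounds follows from Section 2.2. □

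**Proposition 2.** *If $\mathcal L$ is balanced but not smooth, then Bounded Partial MAP$(\mathcal L)$ is $\mathsf{FP}^{\mathsf{NP}}$-complete under one-Turing reductions.*

*Proof.* For $k=1$, the search in the membership proof only needs to know whether its counts are non-zero, which can be decided in $\mathsf{NP}$. The reduction maps $k=1$ to rank 1. □

### 4.4 Smooth Libraries

For a smooth library, intermediate nodes create only polynomially many different probabilities. We can then use the method of Section 3.

**Theorem 4.** *If $\mathcal L$ is smooth, then it is balanced, and Bounded Kth Partial MAP$(\mathcal L)$ is in $\mathsf{FP}$.*

*Proof.* The library is balanced by Lemma 3. Let $F$ be the function of an instance. Its values are at most $2^B$, for some $B$ linear in the size of the instance. If $F$ vanishes everywhere, which Fact 1 allows us to check, we apply Lemma 1 with the empty list.

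Otherwise we use Fact 1 to find an explanation $\mathbf m_0$ with $F(\mathbf m_0)>0$, fixing one variable at a time. Every non-zero value of $F$ has the form
$$F(\mathbf m_0)\prod_{p\in\Pi}p^{e_p}\qquad\text{with }|e_p|\le B.$$
There are $(2B+1)^{|\Pi|}$ such numbers, so Lemma 1 applies. □

The example $f_2$ shows that the middle case of the classification occurs with three values per node. It does not occur with two.

**Proposition 3.** *If $|D|=2$, every balanced library is smooth. Kth Partial MAP$(\mathcal L)$ over a binary domain is therefore in $\mathsf{FP}$ or $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete under Turing reductions.*

*Proof.* A definable $F(\mathbf u,w)$ has two columns. If the library is balanced, two non-zero rows either are proportional or have one non-zero entry each. In both cases they are similar, so Lemma 4 applies. □

### 4.5 Deciding the Criteria

Balance is decidable by Fact 1. The criterion of Lemma 4 still ranges over infinitely many functions. We decide it by passing to a power of the domain, following the use of Lovász's method [20] in [7,8]. The closure condition below is a form of Hella's bijective pebble game [21].

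**Theorem 5.** *Given $D$ and $\mathcal L$, it is decidable whether $\mathcal L$ is smooth.*

*Proof.* By Lemma 4 and (3), the library is smooth if and only if
$$S_j(b)S_{j+2}(b)S_{j+1}(a)^2=S_j(a)S_{j+2}(a)S_{j+1}(b)^2\tag{4}$$
holds for every definable $F(\mathbf u,w)$, all $a,b$ and all $j\ge1$. If one of the two rows is zero, both sides vanish.

As a function of $j$, each side is a linear combination of at most $|D|^4$ exponentials with positive bases. It therefore suffices to consider $j\le2|D|^4$. We can further identify any two variables of $\mathbf u$ that have the same pair $(a_i,b_i)$, and add unused variables for the missing pairs. So it suffices to consider one fixed choice of $a,b$ in which the pairs $(a_i,b_i)$ list $D^2$. This leaves finitely many identities, each to be checked for all $F$ of arity $|D|^2+1$.

Fix $j$, and put $s=4j+4$ and $\Omega=D^s$. For $x\in\Omega^n$ and an $n$-ary definable $F$, define
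$$\chi_x(F)=\prod_{i=1}^sF(x^{(i)}),$$
where $x^{(i)}\in D^n$ collects the $i$th components of the entries of $x$. After expansion, each side of (4) is a sum of terms $\chi_x(F)$ over an explicit multiset of tuples $x$.

The $n$-ary definable functions form a monoid under multiplication. Each $\chi_x$ extends to a unital homomorphism from its monoid algebra to $\mathbb Q$, and distinct such homomorphisms are linearly independent by Dedekind's lemma. Hence (4) holds for all $F$ exactly when its two sides give the same multiset of homomorphisms. It remains to decide whether $\chi_x=\chi_y$ for given $x$ and $y$.

By identifying variables and adding unused ones, we see that this depends only on the set $P=\{(x_i,y_i):i\le n\}\subseteq\Omega^2$. Call $P$ *good* if $\chi_x=\chi_y$. Call a family $\mathcal P$ of subsets of $\Omega^2$ *closed* if every $P\in\mathcal P$, listed as a pair of tuples $x,y$, satisfies two conditions:

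1. $\chi_x(f)=\chi_y(f)$ for every single application $f$ of a table.
2. There is a permutation $\psi$ of $\Omega$ with $P\cup\{(z,\psi(z))\}\in\mathcal P$ for all $z\in\Omega$.

For every $(n+1)$-ary definable $F$, we have
$$\chi_x\Big(\sum_wF(\cdot,w)\Big)=\sum_{z\in\Omega}\chi_{(x,z)}(F).\tag{5}$$

The good sets form a closed family. The first condition is clear. For the second, (5) gives $\sum_z\chi_{(x,z)}=\sum_z\chi_{(y,z)}$, and linear independence provides the permutation.

Conversely, all members of a closed family are good. We prove $\chi_x(F)=\chi_y(F)$ for all members at once, by induction on the number of summed variables in $F$. The first condition and multiplicativity give the base case. The second condition and (5) give the inductive step.

The good sets thus form the largest closed family. We compute it by starting with all subsets of $\Omega^2$ and repeatedly deleting any set that violates one of the two conditions. □

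## 5 Conclusion

We classified the complexity of finding $k$th most probable explanations for every finite library of non-negative rational tables over a finite domain. Kth MPE follows the dichotomy for inference. Kth Partial MAP is in $\mathsf{FP}$ for smooth libraries. Under Turing reductions, it is $\mathsf{FP}^{\mathsf{PP}}$-complete for the other balanced libraries and $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete for all remaining ones. The complexity found in [5] therefore requires neither deterministic gates nor probabilities of growing precision.

Our reductions use unrestricted graphs, uniform priors and evidence, and the classification may change if any of these is withheld. They also select explanations from the interior of the ranking, so the hardness results do not apply to Partial MAP with $k=1$ and no bounds. Finally, our procedure for deciding smoothness is far from efficient. It would be interesting to know whether smoothness, like balance [8], can be decided in $\mathsf{NP}$.
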